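# An exterior simplex type algorithm with $\tilde O(n^{5/4}\log W)$ expected pivots for uncapacitated minimum cost flows with integer data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paparrizos, Samaras and Sifaleras proved that their Network Exterior Point Simplex Algorithm (NEPSA) is finite on nondegenerate instances of the uncapacitated Minimum Cost Network Flow Problem (MCNFP). We give a randomized, restarted modification that pivots on piecewise linear perturbations of the problem. For $n$ nodes and integer costs and supplies of absolute value at most $W$, it finds an exact optimum, or detects infeasibility or unboundedness, in $O(n^{5/4}\log^{10}n\,\log(nW))$ expected pivots. The bound does not depend on the number of arcs and needs no nondegeneracy assumption. Exact real arithmetic and continuous random variables are assumed. The proof counts pivots by means of an inequality for weighted random spanning trees.

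*Key words:* Minimum Cost Network Flow Problem, Simplex Algorithm, Exterior Point Algorithm, Random Spanning Trees.

## 1 Introduction

The MCNFP asks for the cheapest way to meet given supplies and demands in a directed network with $n$ nodes and $m$ arcs. It includes the transportation, assignment and shortest path problems. Simplex type algorithms solve it by exchanging one arc of a spanning tree at a time, and the number of these pivots is their basic measure of efficiency.

Tarjan [20] obtained $O(nm\min\{\log(nW),m\log n\})$ primal pivots when the cost is allowed to increase, and Orlin [15] reached this bound with an ordinary primal rule. Orlin, Plotkin and Tardos [16] gave a dual strategy with $O(n^2\log n)$ pivots for uncapacitated problems, which becomes $O(m^2\log n)$ with capacities. To our knowledge, all published worst case bounds for network simplex type rules on the general problem are at least quadratic in $n$.

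Exterior point algorithms may visit trees that are neither primal nor dual feasible. They began with Paparrizos' algorithm for the assignment problem [17]. Paparrizos, Samaras and Sifaleras [18] introduced NEPSA for the uncapacitated MCNFP and proved it correct and finite under nondegeneracy, without a polynomial bound. A dual version is studied in [9], and [19] surveys the area.

We improve finiteness to an expected bound of
$$O\big(n^{5/4}\log^{10}n\,\log(nW)\big)$$
pivots for a modified algorithm, on every uncapacitated instance with integer data (Theorem 8). For polynomially bounded data, this is smaller than the bound of [16] by a factor $n^{3/4-o(1)}$ at every density. Like NEPSA, the algorithm keeps a basic flow that may be infeasible and a feasible flow that need not be basic. It chooses the leaving arc first, by a ratio test, and then the entering arc, by two minimum tests across a cut. Between runs of pivots it only samples, averages, solves one-dimensional equations, and computes spanning trees, spanners and undirected shortest paths.

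The bound is weakly polynomial, and it is not a bound for NEPSA with its original rule. It concerns pivots, not running time, for which other methods are almost linear [6] or nearly linear [21].

Several ingredients have earlier sources. Describing arcs by monotone curves goes back to Minty [14]. Random perturbations of parametric simplex paths are used in [5,8,10], and our count is a Kac–Rice computation [3]. The aim of a centrality condition that costs about $n$ rather than $m$ comes from Lee and Sidford [12]. Our sampling step follows Clarkson [7] and the counting argument of [4]. The proof of Theorem 6 adapts Lawler's third moment argument for loop-erased walks [11, Chapter 7] and ends with an interpolation of Marcinkiewicz type.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 proves correctness, Section 5 bounds the number of pivots, and Section 6 lists open questions.

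## 2 Notations and definitions

Let $G=(N,A)$ be a directed network without loops. Among arcs with the same tail and head we keep only the cheapest. For a flow $y$, let $\operatorname{div}y$ be the vector of net outflows. The problem is
$$\min\{c^Ty:\ \operatorname{div}y=b,\ y\ge0\},\tag{1}$$
where $b,c$ are integral, $\sum_i b_i=0$, and $|b_i|,|c_e|\le W$ with $W\ge1$.

Potentials $w$ give reduced costs $s_{ij}=c_{ij}-w_i+w_j$. If $\operatorname{div}y=b$, the *gap* $y^Ts=c^Ty-b^Tw$ is linear in $(y,w)$. Any two such pairs satisfy
$$(y-y')^T(s-s')=0.\tag{2}$$

For $y\ge0$, give each arc $f$ with $y_f>0$ the length $1/y_f$. Let $\operatorname{dist}_y(e)$ be the undirected distance between the ends of $e$ along such arcs.

**The working network.** We first apply a standard reduction. Put $B=1+\sum|b_i|$ and $M=4nW$. Split each node $i$ into $i'$, with supply $b_i+B$, and $i''$, with supply $-B$. Replace each arc $(i,j)$ by $(i',j'')$ and add arcs $(i',i'')$ of cost zero. This is problem (1) with the inflow of each node limited to $B$, a limit that every acyclic solution respects. Finally, join a new root to every node by artificial arcs of cost $M$ in both directions.

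The working problem has an optimum. By the usual big $M$ argument, this optimum uses an artificial arc exactly when (1) is infeasible. Otherwise it solves (1), unless the original network has a negative directed cycle, in which case (1) is unbounded. A second run with $b=0$ detects such a cycle by a negative optimal value.

From now on $G,b,c,n,m$ refer to the working network, so $n\ge3$ and $m<n^2$. We use the parameters
$$\ell=\lceil\log_2n\rceil,\quad r=2\ell+1,\quad R=10r^2,\quad k=7n\ell,\quad \Gamma=100R^2k,$$
$$\Lambda=20\ell,\quad \eta=\frac1{200\Lambda},\quad \delta=\frac1{100},\quad Q=\frac{3\Gamma}{\eta^3},\quad J=\lceil2\log_2Q\rceil.$$
Thus $(\Lambda+2)\eta\le\delta$, $Q=O(n\ell^8)$ and $2J+1\le200\ell$. All implied constants are absolute.

For $\mu>0$, call $(y,w)$ a *$\mu$-pair* if $y$ is feasible, $s>0$, and
$$y^Ts\le\Gamma\mu,\qquad \operatorname{dist}_y(e)\le s_e/\mu\quad\text{for all }e\in A.\tag{3}$$

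A first pair is explicit. Put flow $B$ on each artificial arc, and in addition route all supplies through the root. Give the nodes $i'$ potential $-M/2$ and all other nodes potential zero. Artificial flows lie in $[B,3B]$, reduced costs lie in $[M/4,3M/2]$, and distances are at most $2/B$. Hence (3) holds with $\mu=BM/8$.

A *staircase* is a curve, unbounded at both ends, whose horizontal and vertical segments run alternately rightwards and downwards. Its coordinates represent a flow $z$ and a reduced cost $s$. Two points on a staircase satisfy $(z-z')(s-s')\le0$. A *Laplace variable* has density $\varphi(t)=e^{-|t|}/2$.

## 3 Description of the algorithm

### *3.1 Analytic description*

A *phase* turns a $\mu$-pair $(y^\circ,w^\circ)$, with reduced costs $s^\circ$, into a $(\mu/2)$-pair. It averages the results of several *passes*. Each pass is a run of pivots and depends on a set $K$ of at most $k$ arcs.

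**The data of a pass.** Let $T^\circ$ be a spanning tree of maximum total $y^\circ$. By (3), its arcs have positive flow. For $f\in T^\circ$ and $-J\le j\le J$, add a copy $(f,j)$ of $f$, called a *spring of order $j$*. Springs hold the potentials near $w^\circ$ at the start and are then gradually removed.

Arcs and springs are both called *elements*. An element has a flow $z$, a reduced cost $s$, and normalized coordinates $(\xi,\sigma)$:

| Element | Flow | Reduced cost | $\alpha$ | $\varepsilon$ |
|---|---|---|---|---|
| arc $e$ | $\alpha\xi$ | $\varepsilon\sigma$ | $\eta^2\mu/s^\circ_e$ | $\eta s^\circ_e$ |
| spring $(f,j)$ | $\alpha\xi$ | $s^\circ_f+\varepsilon\sigma$ | $2^jy^\circ_f$ | $2^{-j}\eta^3\mu/y^\circ_f$ |

In both cases $\alpha\varepsilon=\eta^3\mu$. Each element receives a staircase with the following corners in normalized coordinates.

- An arc outside $K$ has corners $(\Lambda+1,1)$ and $(\Lambda+1,0)$.
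- An arc in $K$ has corners $(\Lambda+1,R/\eta+1)$, $(\Lambda+1,R/\eta)$, $(R/\eta^2,R/\eta)$ and $(R/\eta^2,0)$.
- A spring has corners $(i,-i)$ and $(i+1,-i)$ for all $i\in\mathbb Z$.

The staircase of an arc begins and ends with a horizontal ray.

Translate every staircase in both normalized coordinates by independent Laplace variables. Then *clip* the staircase of each arc: replace its part with $z<0$ by the upward ray on $z=0$. Also give each arc an *offset* $o_e$, equal to $\eta y^\circ_e$ times a further independent Laplace variable.

The draw is *good* if all these Laplace variables have absolute value at most $\Lambda$. By a union bound, this has probability at least $1/2$. The algorithm redraws until the draw is good. Every point on the staircase of a spring then satisfies
$$|\xi+\sigma|\le3\Lambda.\tag{4}$$

Let $y_e$ be the sum of $o_e$, $z_e$ and the flows of the springs of $e$. Throughout the pass we require $\operatorname{div}y=b$.

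**Stages and states.** A pass has stages $j=J,J-1,\dots,-J+1$. In stage $j$, the springs of higher order have been deleted and those of order $j$ are *fading*. The flow coordinate of a fading spring is multiplied by a parameter $\beta$, so that $z=\beta\alpha\xi$. The parameter decreases from $1$ to $0$. Put $\beta_p=\beta$ for fading elements and $\beta_p=1$ for the others.

A *state* consists of a spanning tree $T$ of elements, a horizontal segment for each tree element, and a vertical segment for each other element. The horizontal segments determine $w$, with the root potential fixed at zero. The vertical segments and flow conservation determine all flows, in the form
$$z=x+\beta d.$$
The state is *valid at $\beta$* if every element lies on its segment. As in NEPSA, $x$ is a basic flow that may be infeasible and $d$ is a circulation. The fading springs outside $T$ play the role of the set $P$ of [18].

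**The starting state.** Put each arc on the vertical segment that contains height $s^\circ_e$. Conservation now prescribes the total flow of the springs of each $f\in T^\circ$. Their staircases add horizontally to a staircase covering all flow values. Choose the height at which it attains the prescribed flow. The spring with a horizontal segment at that height enters $T$. The others take their vertical segments at that height.

**An iteration.** Each finite end of a tree segment gives an inequality $f_0+\beta f_1\ge0$. Compute
$$a=\max\{-f_0/f_1:\ f_0<0\}.\tag{5}$$
If no $f_0$ is negative, the stage ends with $\beta=0$. Otherwise set $\beta=a$. The element $p$ attaining (5) leaves $T$ and takes the adjacent vertical segment.

Let $S$ be the component of $T-p$ containing the tail of $p$ if $p$ reached its right end, and the head of $p$ otherwise. For each element $q$ in the cut, including $p$, let $[\underline s_q,\overline s_q]$ be the range of its vertical segment. Compute
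$$\theta_1=\min\{s_q-\underline s_q:\ q\text{ leaves }S\},\qquad \theta_2=\min\{\overline s_q-s_q:\ q\text{ enters }S\}.\tag{6}$$
An empty minimum is infinite. The number $\theta=\min\{\theta_1,\theta_2\}$ is finite, because a spring crosses every cut. The element attaining it enters $T$ and takes the adjacent horizontal segment. We count this as a pivot even if that element is $p$ itself.

**Covering.** Suppose a pass ends with values $y,w,z$. Consider the arcs with $z_f\ge R\mu/(2s^\circ_f)$ as an undirected graph with lengths $s^\circ$. Take a subgraph $H$ with at most $2n$ arcs that preserves its distances within a factor $r$. The greedy spanner of [2] does this: for any integer $t\ge1$ it has stretch $2t+1$ and fewer than $n\lceil n^{1/t}\rceil$ edges.

The pass *covers* an arc $e\in A$ if either

(i) $s_e\ge Rs^\circ_e/2$, or

(ii) $H$ joins the ends of $e$ by a path of $s^\circ$-length at most $rs^\circ_e$.

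### *3.2 Pseudo code*

```
Construct the working network and its first μ-pair (y°, w°).
while Γμ ≥ 1 do                                        (a phase)
    U := A
    while U is not empty do                            (a pass)
        Form K from k independent uniform samples from U.
        Make a good draw and construct the starting state.
        for j = J, ..., -J+1 do                        (a stage)
            Decrease β from 1 to 0, pivoting by (5) and (6).
            Delete the springs of order j.
        if the pass covers at least half of U then
            Accept its result (y, w); remove the covered arcs from U.
    (y°, w°) := 1/4 (y°, w°) + 3/4 (mean of this phase's accepted results)
    μ := μ/2
while the support of y° contains an undirected cycle do
    Push flow round it, without increasing cost, until an arc is empty.
return y°
```

### *3.3 Variable updates*

A pivot raises the potentials on $S$ by $\theta$. Reduced costs fall by $\theta$ on elements leaving $S$ and rise by $\theta$ on elements entering $S$. The flow $x+ad$ is unchanged, and the new $x$ and $d$ follow from conservation on the new tree. An iteration therefore takes $O(m+n\log n)$ arithmetic operations.

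## 4 Proofs of correctness

The first theorem replaces the nondegeneracy assumption. We prove it for an unrestricted draw, so it also holds after conditioning on a good draw.

**Theorem 1** *Almost surely, every iteration strictly decreases $\beta$ and leads to a valid state, no state recurs within a stage, and no fading spring belongs to $T$ when a stage ends. For each fixed stage and $\beta\in(0,1]$, almost surely at most one state is valid.*

**Proof** There are countably many states. In each, the reduced cost of a nontree element is independent of that element's own translation. Almost surely it is not the height of one of its corners.

The vector $\operatorname{div}o$ has a density on the hyperplane of vectors with sum zero, since the support of $y^\circ$ is connected and spanning. Hence the offsets across two different fundamental cuts have a joint density. Given the other variables, the two tree elements can be at ends of their segments for a common $\beta$ only if this pair of offsets lies on one of finitely many lines. This has probability zero. Similarly, at a fixed $\beta$, almost surely no tree element is at an end. Taking $\beta=0$ shows that no fading spring is then in $T$.

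After an iteration, (6) makes the new state valid at $a$. For $\beta<a$, more net flow must leave $S$ than the vertical segments of the cut provide. If the entering element leaves $S$, its new segment extends to the right. If it enters $S$, the segment extends to the left. In both cases it can carry the excess. All other tree elements are interior to their segments, so the new state remains valid slightly below $a$. The old state is invalid below $a$ and cannot recur.

Finally, take two states valid at a fixed $\beta$. By (2), the nonpositive terms $(z_p-z'_p)(s_p-s'_p)$ have sum zero, so each vanishes. No element is at a corner. Therefore $s_p=s'_p$ on the first tree, and so everywhere. This forces $z_p=z'_p$ off that tree, and so everywhere. The two states coincide. □

**Theorem 2** *For a good draw, the starting state is valid at $\beta=1$.*

**Proof** Let $e$ cross the fundamental cut of $f\in T^\circ$. Maximality of $T^\circ$ gives $y^\circ_e\le y^\circ_f$. The path supplied by (3) for $e$ also crosses this cut, so
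$$\mu/s^\circ_e\le y^\circ_f.\tag{7}$$
We have $|o_e|\le y^\circ_e$, $0\le z_e\le2R\mu/s^\circ_e$ and $\operatorname{div}y^\circ=b$. The total flow prescribed for the springs of $f$ is therefore at most $4mRy^\circ_f$ in absolute value.

Put $\Delta=y^\circ_f(s_f-s^\circ_f)/(\eta^3\mu)$. Spring $(f,j)$ has $\sigma=2^j\Delta$, so (4) gives
$$4^J|\Delta|\le4mR+6\Lambda2^J.$$
Since $2^J\ge Q^2$, we obtain $|\Delta|\le1/n$. Summing along the path of $T^\circ$ between the ends of any arc $e$ and using (7) gives $|s_e-s^\circ_e|\le\eta^3s^\circ_e$. The vertical segment assigned to $e$ contains all heights in $[s^\circ_e/2,3s^\circ_e/2]$. The springs lie on their segments by construction. □

**Theorem 3** *For a good draw, in every valid state at most $Q$ arcs have $z_e>0$, and $\sum\xi_p^2\le9Q$ over the fading springs. At the end of a pass,*
$$y_e\ge z_e-2\delta y^\circ_e,\qquad s_e\ge-\delta s^\circ_e\quad(e\in A),\qquad y^Ts\le\Gamma\mu/10.\tag{8}$$

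**Proof** The staircases and the bounds on the draw give $z_e\ge0$, $s_e\ge-\delta s^\circ_e$, $|o_e|\le\delta y^\circ_e$, and
$$z_es_e\le\delta z_es^\circ_e+4R^2\mu\,\mathbf 1_{e\in K}.\tag{9}$$
Indeed, $z_e>0$ and $s_e>\delta s^\circ_e$ can hold together only for $e\in K$. In that case $z_e\le2R\mu/s^\circ_e$ and $s_e\le2Rs^\circ_e$.

Put $X=\sum_{e\in A}z_es^\circ_e$ and $Y=\sum_{e\in A}y^\circ_e|s_e|$. By (2) and (3),
$$y^T(s^\circ-s)+(y^\circ)^Ts=(y^\circ)^Ts^\circ\le\Gamma\mu.$$
The second term on the left is at least $Y-2\delta\Gamma\mu$. The first term has three parts.

- The arcs contribute at least $(1-\delta)X-4R^2k\mu$, by (9).
- The offsets contribute at least $-\delta(Y+\Gamma\mu)$.
- A spring $p$ contributes $-\beta_p\eta^3\mu\,\xi_p\sigma_p\ge\beta_p\eta^3\mu(\xi_p^2/2-5\Lambda^2)$, by (4).

There are at most $200n\ell$ springs. Consequently
$$0.99(X+Y)+\tfrac12\eta^3\mu\sum_{\text{springs}}\beta_p\xi_p^2\le1.1\,\Gamma\mu.$$
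Thus $X+Y\le2\Gamma\mu$ and $\sum\beta_p\xi_p^2\le Q$.

A nontree arc with $z_e>0$ has $\xi_e\ge1$, so it contributes at least $\eta^2\mu$ to $X$. Hence at most $n+2\Gamma/\eta^2\le Q$ arcs have $z_e>0$.

Since $\sigma_{(f,j)}=2\sigma_{(f,j-1)}$, relation (4) gives $|\xi_{(f,j)}|\le2|\xi_{(f,j-1)}|+9\Lambda$. The sum over the fading springs is therefore at most $8Q+162\Lambda^2n\le9Q$.

At the end only springs of order $-J$ remain. Their flows have absolute value at most $2^{-J}\sqrt Q\,y^\circ_f\le\delta y^\circ_f$. Hence $|y_e-z_e|\le2\delta y^\circ_e$, and (9) gives
$$y^Ts\le\delta X+4R^2k\mu+2\delta Y\le\Gamma\mu/10.\qquad\square$$

Passes end almost surely by Theorem 7 below, whose proof does not use the next two theorems.

**Theorem 4** *Whatever the preceding history, a pass is accepted with probability at least $1/2$. A phase accepts at most $r$ passes and produces a $(\mu/2)$-pair.*

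**Proof** Every point on the staircase of $e\in K$ satisfies $s_e\ge Rs^\circ_e/2$ or $z_e\ge R\mu/(2s^\circ_e)$. Thus the pass covers all of $K$.

The covered set is determined by $H$ and by the set of arcs satisfying (i). There are at most $(m+1)^{2n}$ choices for $H$. The conditions (i) are $m$ fixed halfspaces in the space of potentials, so they have at most $(m+1)^n$ membership patterns. The covered set therefore belongs to a family of at most $2^{6n\ell}$ sets, fixed before $K$ is drawn.

A set containing less than half of $U$ contains all $k$ samples with probability at most $2^{-k}$. So the pass is rejected with probability at most $2^{6n\ell-k}\le1/2$. Each accepted pass at least halves $|U|$, and $m<2^r$.

Let $(\bar y,\bar w)$ be the new pair. By (8), every accepted pass satisfies
$$\bar y_e\ge\frac{y^\circ_e}5+\frac{z_e}{2r},\qquad \bar s_e\ge\frac{s^\circ_e}5+\frac{\max\{s_e,0\}}{2r}.$$
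In particular, $\bar y$ is feasible and $\bar s>0$. By linearity, the new gap is at most $(1/4+3/40)\Gamma\mu\le\Gamma\mu/2$.

Every arc $e$ is covered by some accepted pass. In case (i),
$$\operatorname{dist}_{\bar y}(e)\le\frac{5s^\circ_e}\mu\le\frac{20r}R\cdot\frac{\bar s_e}\mu.$$
In case (ii), the arcs of the path have $\bar y_f\ge R\mu/(4rs^\circ_f)$, so
$$\operatorname{dist}_{\bar y}(e)\le\frac{4r^2s^\circ_e}{R\mu}\le\frac{20r^2}R\cdot\frac{\bar s_e}\mu.$$
Both bounds are at most $2\bar s_e/\mu$. □

**Theorem 5** *The returned flow is optimal.*

**Proof** After the last phase, the cost of $y^\circ$ exceeds the optimum by less than one, by weak duality. Every directed cycle has positive cost, since $s^\circ>0$. A push that does not increase the cost therefore decreases some flow, and so empties an arc. At the end the support is a forest, so the flow is integral. Its cost and the optimal value are integers differing by less than one. □

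## 5 The number of pivots

Consider a connected loopless multigraph on $n$ nodes with conductances $\kappa_e>0$. Write $\kappa(D)=\prod_{e\in D}\kappa_e$, and let $\tau$ be the sum of $\kappa(T)$ over spanning trees. The letter $F$ ranges over spanning forests with two components. Let $S_F$ be one component, $\partial F$ the set of edges joining the two, and $\nu(F)=\kappa(F)/\tau$.

We use three classical facts; see [13], and [1] for the third.

**(F1)** The effective resistances $\Omega_e$ satisfy $\sum_e\kappa_e\Omega_e=n-1$. Every function $u$ on the nodes satisfies $\sum_f\kappa_f(\nabla_fu)^2\ge(\nabla_eu)^2/\Omega_e$, where $\nabla_eu$ is its difference across $e$.

**(F2)** If $g$ has sum zero, then $\sum_F\nu(F)g(S_F)^2$ is the minimum of $\sum_e z_e^2/\kappa_e$ over flows with divergence $g$. Here $g(S)=\sum_{i\in S}g_i$.

**(F3)** Let a stationary walk leave node $i$ along edge $e$ at rate $\kappa_e/\pi_i$, where $\pi>0$. The last-exit edges of the nodes other than the current one form a tree with law $\kappa(T)/\tau$. This tree is independent of the current node, whose law is proportional to $\pi$. The tree path from a fixed root to the current node evolves by chronological loop erasure.

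**Theorem 6** *For all positive conductances and all $\omega\ge0$,*
$$\sum_F\nu(F)\Big(\sum_{e\in\partial F}\omega_e\sqrt{\kappa_e}\Big)^2=O(\sqrt n)\sum_e\omega_e^2.$$

**Proof** For a cycle $C$, let $\rho(C)$ be the sum of $\kappa(D)/\tau$ over connected spanning subgraphs $D$ with $n$ edges that contain $C$.

Expand the square in the theorem. The diagonal terms total at most $\sum\omega_e^2$. For $e\ne f$, the map $F\mapsto F+e+f$ matches the forests with $e,f\in\partial F$ to the subgraphs $D$ whose cycle contains $e,f$. With $l_e=\omega_e/\sqrt{\kappa_e}$, it therefore suffices to prove
$$\sum_C\rho(C)\Big(\sum_{e\in C}l_e\Big)^2=O(\sqrt n)\sum_e\kappa_el_e^2.\tag{10}$$

We first show that every edge set $I$, with $\kappa_I=\sum_{e\in I}\kappa_e$, satisfies
$$\sum_C\rho(C)|C\cap I|\le\kappa_I,\qquad \sum_C\rho(C)|C\cap I|^{5/2}=O(n^{3/4})\kappa_I.\tag{11}$$
Deleting $e$ from $D$ gives $\sum_{C\ni e}\rho(C)\le\kappa_e$, which proves the first inequality. For the second, scale the conductances so that $\kappa_I=1$.

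*A walk that erases cycles.* For $e\in I$ put $t_e=\sqrt{1+\Omega_e/n}$, and let
$$\pi_i=\frac1n+\sum_{e\in I,\ e\ni i}\kappa_et_e.$$
By (F1) and Cauchy–Schwarz, $\Pi=\sum_i\pi_i\le1+2\sqrt2<4$. Run the walk of (F3). From every node,
$$\sum_{e\in I}t_e\cdot(\text{rate of crossing }e)\le1.\tag{12}$$

Each subgraph $D\supseteq C$ gives exactly two ways of closing $C$: the closing edge is one of the two edges of $C$ at its node nearest to the root. By (F3), $C$ is thus erased at rate $2\rho(C)/\Pi\ge\rho(C)/2$. Write $\langle\cdot\rangle$ for the expected sum over the cycles erased per unit time.

A *step* is a jump along an edge of $I$ that extends the loop-erased path. Its *lifetime* is the time until it is erased. For an erased cycle, let $N_0$ count its steps with lifetime below $\sqrt n$. For $i\ge1$, let $N_i$ count those with lifetime in $[t,2t)$, where $t=2^{i-1}\sqrt n$. We claim that
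$$\langle N_i\rangle=O(2^{-2i/3}),\qquad\langle N_i^3\rangle=O(n).\tag{13}$$
We will use $N^3\le4N+27\binom N3$.

By (12), steps occur at rate at most one, whatever the past. Three steps counted by $N_0$ lie within time $\sqrt n$ of one another, so such triples have rate at most $n$. This proves (13) for $i=0$.

For $i\ge1$ put $\gamma=(n/t^2)^{1/3}$. For a step along $e$ with lifetime $L$, define
$$\lambda=1-\mathbb E[\exp(-L/t)\mid\text{the past up to this step}].$$
Under the same conditioning, $\mathbb E\min\{L,t\}\le2t\lambda$ and $\Pr(L\ge t)\le2\lambda$. Call the step *light* if $\lambda\le\gamma t_e$, and *heavy* otherwise.

*Light steps.* By (12), light steps weighted by $\lambda$ occur at rate at most $\gamma$, whatever the past. Those with lifetime at least $t$ therefore have rate at most $2\gamma$.

Take three light steps counted by $N_i$ in one cycle, in chronological order. The second occurs within time $\min\{L_1,t\}$ of the first. The third occurs within time $\min\{L_2,t\}$ of the second and lives for at least $t$. These windows end at stopping times.

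Given the past up to the second step, the expected number of third steps is thus at most $4\gamma t\lambda_2$. Given the past up to the first, the expected number of pairs is at most $8\gamma^2t^2\lambda_1$. So triples have rate at most $8\gamma^3t^2=8n$.

*Heavy steps.* Let $i_0,i_1,\dots$ be the nodes of the current path. Let $u_q(i)$ be the expectation of $\exp(-\vartheta/t)$, where $\vartheta$ is the time needed to reach $\{i_0,\dots,i_q\}$ from $i$. Among functions equal to one on this set, $u_q$ minimizes
$$\mathcal E(u)=\sum_e\kappa_e(\nabla_eu)^2+\frac1t\sum_i\pi_iu(i)^2.$$

The difference $u_q-u_{q-1}$ vanishes on $i_0,\dots,i_{q-1}$, so it is $\mathcal E$-orthogonal to $u_{q-1}$. If $i_q$ was added by a step along $e$, the difference equals that step's $\lambda$ at $i_q$. For a heavy step, (F1) gives
$$\mathcal E(u_q)-\mathcal E(u_{q-1})=\mathcal E(u_q-u_{q-1})\ge\lambda^2/\Omega_e\ge\gamma^2/n.$$

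The energies are nondecreasing and at most $\mathcal E(1)<4/t$. Hence the path never holds more than $4n/(t\gamma^2)=4t\gamma$ heavy steps. By stationarity, those living for at least $t$ have rate at most $4\gamma$. The cube of their number in a cycle has rate at most $(4t\gamma)^2\cdot4\gamma=64n$. This completes (13).

Hölder's inequality now gives
$$\langle N_i^{5/2}\rangle\le\langle N_i\rangle^{1/4}\langle N_i^3\rangle^{3/4}=O(2^{-i/6}n^{3/4}).$$
The number $|C\cap I|$ equals $\sum_iN_i$, plus one if the closing edge is in $I$. Such closings have rate at most one. Minkowski's inequality proves (11).

*General lengths.* Round the positive $l_e$ up to powers of two, and put $I_j=\{e:l_e=2^j\}$. For a cycle of positive length, put
$$m_j=|C\cap I_j|/\sqrt n,\qquad V^2=\sum_j4^j(m_j+m_j^{5/2}).$$
Then $2^jm_j\le V\min\{V/2^j,(2^j/V)^{1/5}\}$. Summing the two geometric series gives $(\sum_{e\in C}l_e)^2=O(nV^2)$. Multiply by $\rho(C)$, sum over cycles, and apply (11) to each $I_j$. This gives (10). □

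**Theorem 7** *For every $\mu$-pair and every set $K$ of at most $k$ arcs, a pass performs $O(JQn^{1/4})$ iterations in expectation.*

**Proof** Fix a stage and use an unrestricted draw. An *event* consists of a state, a value $\beta\in(0,1)$ at which it is valid, and a tree element at an end of its segment, with $f_1\ne0$ in the corresponding inequality. It is a *boundary event* if that end was created by clipping, and an *interior event* otherwise.

Call an event *tame* if at most $Q+1$ arcs have $z_e>0$ and $\sum\xi_p^2\le9Q$ over the fading springs. By Theorems 1–3, the iterations for a good draw give distinct tame events. Conditioning on a good draw at most doubles an expectation. It suffices to show that the expected number of tame events is $O(Qn^{1/4})$.

*Densities.* For one element, let $\psi(\xi,\sigma)$ be the sum of $\varphi(\xi-\xi')\varphi(\sigma-\sigma')$ over the corners $(\xi',\sigma')$ of its untranslated staircase. Let $h$ and $v$ be the integrals of the same expression over its horizontal and vertical segments, respectively.

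Every segment has length at least one, and $\varphi$ changes by a factor at most $\sqrt{\mathrm e}$ over distance $1/2$. Comparing each corner with the two adjacent pieces of length $1/2$ gives $\psi\le4\min\{h,v\}$. For a spring these pieces exhaust the staircase, so also $v\le\psi$.

In the actual coordinates of element $p$, the corresponding densities are
$$h_p=\frac h\varepsilon,\qquad v_p=\frac v{\beta_p\alpha},\qquad\psi_p=\frac\psi{\beta_p\alpha\varepsilon}.$$
Thus $h_p$ is the density of the height of the staircase at a given flow, $v_p$ is the density of its flow at a given height, and $\psi_p$ is the intensity of its corners. Clipping does not affect them where $z>0$.

Put $\kappa_p=h_p/v_p$ and $\omega_p=\psi_p/\sqrt{h_pv_p}$. Then
$$\omega_p^2\le\frac{16}{\beta_p\eta^3\mu}\ \text{ for every element},\qquad \kappa_p\ge\frac\alpha{4\varepsilon}\ \text{ for a nonfading spring}.\tag{14}$$

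*The law of a valid state.* Condition on the offsets and fix $\beta$. Let $Z$ be the set of nontree arcs on their clipping rays, and $E$ the set of all other present elements. The springs make $E$ connected. For $e\in Z$, let $\chi_e(s_e)$ be the probability that its ray contains height $s_e$.

Consider the points $(z,w)$ satisfying conservation, with $z=0$ on $Z$ and $z>0$ on the arcs of $E$. Each spanning tree $T\subseteq E$ provides coordinates $(z_{E\setminus T},s_T)$ for these points. The changes between these coordinates are unimodular, so they all define the same volume.

For a given state, these coordinates are fixed by the horizontal translations on $E\setminus T$ and the vertical translations on $T$. The remaining translations decide validity, independently for each element. Summing over segments, the expected density of valid states with given $Z$ and $T$ is
$$\prod_{Z}\chi_e\prod_Th_p\prod_{E\setminus T}v_p=\kappa(T)\prod_Z\chi_e\prod_Ev_p.$$
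In particular, given the flows and potentials, $T$ is a random spanning tree with conductances $\kappa$.

Sum over $T$ and $Z$, and call the resulting measure $P_\beta$. On the part belonging to $Z$, its density is $\tau\prod_Z\chi_e\prod_Ev_p$. By Theorem 1, its total mass is at most one for almost all offsets.

*Interior events.* Let $p\in T$ be at a corner and put $F=T-p$. In the preceding product, $h_p$ is replaced by the corner intensity, and there is one more integration variable: the flow coordinate of that corner.

For $q\in\partial F$ write $\zeta_q=z_q/\beta_q$. This is a position on the unfaded staircase and does not depend on $\beta$. Conservation across the cut reads
$$\sum_{q\in\partial F}\pm\beta_q\zeta_q=(b-\operatorname{div}o)(S_F).$$
Let $g$ be the divergence of the flow equal to $z_q/\beta$ on the fading springs and zero elsewhere. With the other integration variables fixed, the equation gives
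$$|d\zeta_p/d\beta|=|g(S_F)|/\beta_p.$$
The corner intensity in the variable $\zeta_p$ is $\beta_p\psi_p$. Changing from $\zeta_p$ to $\beta$, the expected number of tame interior events is at most
$$\int_0^1d\beta\int_{\text{tame}}\sum_F\nu(F)\,|g(S_F)|\sum_{p\in\partial F}\frac{\psi_p}{v_p}\ dP_\beta,\tag{15}$$
where the forests are those of $E$.

Route the divergence $g$ through the parallel springs of the next lower order, whose flow units are half as large. By (F2), (14) and tameness,
$$\sum_F\nu(F)g(S_F)^2\le16\eta^3\mu\sum_{\text{fading}}\xi_p^2=O(Q\eta^3\mu).$$
Also $\psi_p/v_p=\omega_p\sqrt{\kappa_p}$, and $|E|=O(Q)$ at tame points. Theorem 6 and (14) give
$$\sum_F\nu(F)\Big(\sum_{p\in\partial F}\frac{\psi_p}{v_p}\Big)^2=O\Big(\frac{Q\sqrt n}{\beta\eta^3\mu}\Big).$$
By Cauchy–Schwarz, the integrand in (15) is $O(Qn^{1/4}\beta^{-1/2})$. Hence (15) is $O(Qn^{1/4})$.

*Boundary events.* For a good draw, clipping occurs on the highest horizontal ray. We therefore need only count boundary events at that height, with at most $Q$ other arcs carrying positive flow, and we discard all other boundary events.

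Fix an arc $e$ and all variables except the offsets and the horizontal translation of $e$. Let $\mathcal N(o)$ count the choices of a tree containing $e$, segments for the other elements, and $\beta\in(0,1)$ such that:

- $e$ has flow zero and the height of its highest horizontal ray, and its flow has nonzero derivative in $\beta$;
- all other elements lie on their segments;
- the first two bounds of Theorem 3 hold.

This number bounds the relevant boundary events of $e$ and does not depend on its horizontal translation.

If the first corner of $e$ has flow coordinate $\zeta>0$, there are at least $\mathcal N(o+\zeta u)$ tame interior events at that corner. Here $u$ is the signed unit flow from the tail of $e$ to its head along the path supplied by (3).

The horizontal translation lies in $[0,1]$ with probability above $0.3$. In that case $0<\zeta\le(\Lambda+2)\eta^2\mu/s^\circ_e$. Translating the offsets by $\zeta u$ then changes their log density by at most
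$$\frac\zeta\eta\operatorname{dist}_{y^\circ}(e)\le(\Lambda+2)\eta\le\delta.$$
Thus $\mathbb E\,\mathcal N(o)$ is at most four times the expected number of tame interior events of $e$. Summing over $e$, and then over the $2J$ stages, proves the theorem. □

**Theorem 8** *Consider an uncapacitated MCNFP with $n\ge2$ nodes and integer costs and supplies of absolute value at most $W\ge1$. With exact real arithmetic and Laplace sampling, the algorithm almost surely terminates with an optimal flow or a correct report of infeasibility or unboundedness. Its expected number of pivots is*
$$O\big(n^{5/4}\log^{10}n\,\log(nW)\big).$$
*This includes $O(n)$ exchanges to install each starting tree and one pivot for each final push.*

**Proof** Correctness follows from the reduction of Section 2 and Theorems 4 and 5. The initial value of $\Gamma\mu$ is polynomial in $nW$, so there are $O(\log(nW))$ phases. By Theorem 4, a phase has at most $2r$ passes in expectation. Theorem 7 applies to each pass conditionally on the preceding history. The expected total is therefore
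$$O\big(rJQn^{1/4}\log(nW)\big),$$
which is the stated bound.

The starting trees add $O(n)$ exchanges per pass. The support of $y^\circ$ begins with $O(n)$ arcs and gains at most $Q$ per accepted pass, by Theorem 3. Each final push removes an arc from it. Both contributions are within the bound. □

Integer capacities $u_{ij}\le W$ can be removed in the usual way. Replace $(i,j)$ by a node of demand $u_{ij}$, fed from $i$ at cost $c_{ij}$ and from $j$ at cost zero, and add $u_{ij}$ to $b_j$. Theorem 8 then holds with $n+m$ in place of $n$. For connected simple networks with polynomially bounded data, this gives $\tilde O(m^{5/4})$ expected pivots, compared with $\tilde O(nm)$ in [15,20].

## 6 Conclusions and future work

Random perturbation and restarting turn the exterior pivot of [18] into an exact algorithm for integer data that needs no nondegeneracy assumption. On uncapacitated networks with polynomially bounded data, its expected number of pivots is $n^{5/4+o(1)}$.

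The constants and logarithmic factors were chosen for short proofs, and we make no claim of practical speed. We do not know whether the exponent $5/4$ can be lowered, whether the dependence on $W$ can be removed at a comparable pivot count, or whether a deterministic rule of this kind exists.
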